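\documentclass[conference,a4paper]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mat}[1]{{\mathbf #1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}

\begin{document}
\sloppy

\title{Trade-off between Parallel Degree and Minimum Distance for Block-Diagonalized LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-density parity-check (LDPC) code can be encoded by $K$ independent processors if the parity part of its parity check matrix consists of $K$ non-singular diagonal blocks.
This paper asks how large the minimum distance of such a code can be.
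We consider binary codes of length $n$, fixed rate in $(0,1)$ and column weight at most $\gamma$, where $\gamma\ge3$.
The blocks have a common order $b$, and $K=n^{\theta+o(1)}\to\infty$ with $\theta<1$.
When the row weight may be an arbitrarily large constant, the best minimum distance is asymptotically $\gamma b/2$ for $\theta<1/\gamma$ and $\gamma b$ for $\theta\ge 2/\gamma$.
Both exponents are sharp.
Between them, we give bounds within a factor $1+2/(\gamma-1)$, and for every integer $r$ with $\gamma/2<r<\gamma$ we find an interval of $\theta$ on which the asymptotic value is $\gamma^2b/(2r)$.
For odd $\gamma$ and every $\delta>\gamma$, the value $\gamma b/2$ is asymptotically attained by $(\gamma,\delta)$-regular codes.
\end{abstract}

\section{Introduction}
Let $\mat{H}=\begin{pmatrix}\mat{H}_P&\mat{H}_I\end{pmatrix}$ be the $m\times n$ parity check matrix of a binary low-density parity-check (LDPC) code \cite{gallager}.
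A systematic encoder finds the parity bits ${\bs p}$ of a message ${\bs m}$ from
\begin{equation*}
 \mat{H}_P{\bs p}^T=\mat{H}_I{\bs m}^T .
\end{equation*}
Nozaki \cite{nozaki15} proposed to permute $\mat{H}$ so that $\mat{H}_P$ is block diagonal.
With $K$ blocks of order $b=m/K$, the work is shared among $K$ processors that do not communicate.
In \cite{nozaki16}, he derived a necessary condition for this form from the cutsizes of a hypergraph.
The condition is restrictive for random codes.
For example, almost no $(3,4)$-regular or $(5,10)$-regular code admits even two equal blocks.

A code designer is free to choose an atypical matrix.
This paper therefore asks the opposite question: if the parallel degree $K$ is prescribed, how large can the minimum distance $d$ be?

Suppose that the columns have weight at most $\gamma$, where $\gamma\ge3$.
One message bit affects at most $\gamma$ blocks, so $d\le\gamma b+1$.
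We show that the order $b$ is attainable, and that the best constant depends on the growth of $K$.
Fix the rate in $(0,1)$, let $K=n^{\theta+o(1)}\to\infty$, and allow the row weight to be an arbitrarily large constant.
Then the best asymptotic value of $d/b$ is
\begin{equation*}
 \begin{cases}
  \gamma/2 & (0\le\theta<1/\gamma),\\
  \text{strictly between $\gamma/2$ and $\gamma$} & (1/\gamma<\theta<2/\gamma),\\
  \gamma & (2/\gamma\le\theta<1).
 \end{cases}
\end{equation*}
In the middle range the value is at least $\gamma^2\theta/2$.
It equals $\gamma^2/(2r)$ on an interval ending at $\theta=1/r$, for each integer $r$ with $\gamma/2<r<\gamma$.
On the rest of the middle range we obtain only bounds.
Theorem \ref{the:main} gives the full statement.
The value $\gamma/2$ does not need a large row weight.
Regular codes attain it for every odd $\gamma$ and every row weight $\delta>\gamma$, including the two degree pairs above.

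The value changes for the following reason.
If $K$ is small, many message bits affect the same blocks, and a Plotkin-type argument allows only half of the parity bits of those blocks to be used.
If $K$ is large, two message bits need to share only a few blocks.
It then pays to use \emph{biased} blocks, which answer a single input with more than $b/2$ ones.
The bias is limited by small sets of message bits that meet every block an even number of times, and these sets can be avoided from $\theta=2/\gamma$ on.

We know of no earlier study of this trade-off.
The closest works treat other encoder structures.
Tillich and Z\'emor \cite{tz} and Arnault et al.\ \cite{agrsz} bounded the minimum distance when $\mat{H}_P$ is a circulant of column weight two.
Bazzi and Mitter \cite{bm} bounded it in terms of the time and memory of the encoder.
Like those bounds, ours look for messages whose effects nearly cancel.
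The information part of our biased codes comes from the deletion method for sparse hypergraphs and matrices \cite{bes,lps}.

Section \ref{sec:pre} fixes the notation and states three known results.
Section \ref{sec:up} proves the upper bounds.
Sections \ref{sec:reg} and \ref{sec:bias} construct the regular codes and the codes with biased blocks.
Section \ref{sec:trade} combines the bounds and lists examples, and Section \ref{sec:conc} states what remains open.

\section{Preliminaries \label{sec:pre}}
This section defines the codes and the quantity to be evaluated.
All matrices are over $\F$, and $|{\bs x}|$ is the Hamming weight of ${\bs x}$.
The integer $\gamma\ge3$ is fixed throughout.

\subsection{Parallel Encodable Codes}
The next definition is the exactly balanced case of \cite[Definition 1]{nozaki16}.

\begin{definition}[$K$ parallel encodable]
Let $m=Kb$ and $n=m+k$.
An $m\times n$ matrix is $K$ \emph{parallel encodable} if permutations of its rows and columns bring it to the form
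\begin{equation*}
 \begin{pmatrix}\diag[\mat{A}_1,\dots,\mat{A}_K]&\mat{H}_I\end{pmatrix}
\end{equation*}
with non-singular $b\times b$ matrices $\mat{A}_1,\dots,\mat{A}_K$.
\end{definition}

\emph{Block} $B$ consists of the rows and the parity positions of $\mat{A}_B$.
The $k$ columns of $\mat{H}_I$ are the \emph{information columns}.
A column \emph{meets} a row or a block if it has a one there.
For a set $S$ of information columns, let ${\bs z}_B(S)\in\F^b$ be the restriction of their sum to block $B$.
The codeword whose message has support $S$ has weight
\begin{equation}
 |S|+\sum_{B}\bigl|\mat{A}_B^{-1}{\bs z}_B(S)\bigr|, \label{eq:wt}
\end{equation}
and $d$ is the minimum of \eqref{eq:wt} over $S\neq\emptyset$.

\subsection{Normalized Minimum Distance}
Consider any sequence of parameters $(k,K,b)$ such that
\begin{equation}
 K\to\infty,\quad \frac kn\to R\in(0,1),\quad \frac{\ln K}{\ln n}\to\theta\in[0,1). \label{eq:seq}
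\end{equation}
Note that $b\to\infty$.

\begin{definition}[Normalized minimum distance]
Let $D(\delta)$ be the largest minimum distance given by a $K$ parallel encodable matrix with column weights at most $\gamma$ and row weights at most $\delta$.
Along the sequence, define
\begin{equation*}
 \cl:=\sup_{\delta<\infty}\liminf\frac{D(\delta)}{b},\qquad
 \cu:=\limsup\frac{D(\infty)}{b}.
\end{equation*}
\end{definition}

Thus $\cl\le\cu$.
Lower bounds on $\cl$ are realized by LDPC codes, while upper bounds on $\cu$ hold for all row weights.

\subsection{Known Results}
\begin{fact}[Naor and Verstra\"ete \cite{nv}] \label{fact:nv}
For every $\zeta>0$ there is an $l=l(\gamma,\zeta)$ with the following property for large $K$.
Every binary matrix with $K$ rows, at least $K^{\gamma/2+\zeta}$ columns and column weights at most $\gamma$ has a non-empty set of at most $l$ columns with sum zero.
\end{fact}

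\begin{fact}[Spielman \cite{spielman}] \label{fact:sp}
There is a constant $d_0>0$ such that, for every $N$, some binary linear code of dimension $N$, length $O(N)$ and relative distance at least $d_0$ is encoded by a circuit of $O(N)$ two-input XOR gates.
\end{fact}

\begin{fact}[Local lemma for bijections \cite{es,ls}] \label{fact:lll}
Take a uniformly random bijection between two finite sets, and let $\mathcal{F}$ be a family of partial matchings.
Let $P(F)$ be the probability that the bijection contains $F$.
Write $F\sim F'$ if $F\cup F'$ is not a partial matching.
Suppose that numbers $y_F\in[0,1)$ satisfy $P(F)\le y_F\prod_{F'\sim F}(1-y_{F'})$ for all $F\in\mathcal{F}$.
Then some bijection contains no member of $\mathcal{F}$.
\end{fact}

\section{Upper Bounds on Minimum Distance \label{sec:up}}
This section bounds $d$ for every $K$ parallel encodable matrix with column weights at most $\gamma$.
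Taking $|S|=1$ in \eqref{eq:wt} gives
\begin{equation}
 d\le\gamma b+1. \label{eq:triv}
\end{equation}
The following bound uses pairs of columns that share $r$ blocks.

\begin{proposition} \label{prop:plot}
If $K\ge\gamma$, then every integer $r$ with $1\le r\le\gamma$ satisfies
\begin{equation*}
 \Bigl(1-\frac{K^r}{k}\Bigr)d\le\frac{\gamma^2}{2r}\,b+2 .
\end{equation*}
\end{proposition}
\begin{IEEEproof}
For each information column $e$, list $\gamma$ distinct blocks $B_1(e),\dots,B_\gamma(e)$ that include all the blocks met by $e$.
Let ${\bs p}_i(e)\in\F^b$ be the part in block $B_i(e)$ of the codeword with message support $\{e\}$.
Let $P_i$ be the average of $|{\bs p}_i(e)|/b$ over $e$.

Fix an $r$-subset $I$ of $\{1,\dots,\gamma\}$, and group the columns according to $(B_i(e))_{i\in I}$.
Choose $e$ uniformly, and then choose $e'$ uniformly from the group of $e$.
Both columns are uniformly distributed, and they are independent given the group.
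There are at most $K^r$ groups, so $\Pr[e=e']\le K^r/k$.

Let $i\in I$.
If a fraction $f$ of a group has a one at a given position of ${\bs p}_i$, then ${\bs p}_i(e)$ and ${\bs p}_i(e')$ differ there with conditional probability $2f(1-f)$.
By concavity, their expected distance is at most $2P_i(1-P_i)b$.
For $i\notin I$, the two parts have expected total weight $2P_ib$.
The sum of the two codewords is non-zero unless $e=e'$, so the triangle inequality gives
\begin{equation*}
 \Bigl(1-\frac{K^r}{k}\Bigr)d\le 2+2b\Bigl(\sum_{i=1}^{\gamma}P_i-\sum_{i\in I}P_i^2\Bigr).
\end{equation*}
Average over $I$, and use $P_i-(r/\gamma)P_i^2\le\gamma/(4r)$.
\end{IEEEproof}

Proposition \ref{prop:plot} improves \eqref{eq:triv} only if $r>\gamma/2$.
Larger sets of columns give an improvement for every $\theta<2/\gamma$.

\begin{proposition} \label{prop:even}
If $\theta<2/\gamma$, then $\cu<\gamma$.
\end{proposition}
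\begin{IEEEproof}
For some $\zeta>0$, we have $k\ge K^{\gamma/2+\zeta}$ for all large $n$.
Apply Fact \ref{fact:nv} to the $K\times k$ matrix that records which blocks each information column meets.
We obtain a set $S$ with $1\le|S|\le l$ such that every block is met by an even number of its columns.

For $e\in S$, let ${\bs p}(e)$ be the parity part of the codeword with message support $\{e\}$.
Let ${\bs 1}_e$ be the indicator of the parity positions in the blocks met by $e$.
The vector ${\bs p}(e)$ is supported on these positions and has weight at least $d-1$.
Hence $|{\bs p}(e)+{\bs 1}_e|\le\gamma b-d+1$.
Since $\sum_{e\in S}{\bs 1}_e={\bs 0}$, the codeword with message support $S$ shows that
$d\le l+l(\gamma b-d+1)$.
Therefore $\cu\le\gamma l/(l+1)$.
\end{IEEEproof}

\begin{remark}
Both proofs remain valid for blocks of unequal orders, with $b$ the largest order.
Thus they also cover the $\epsilon$-balanced matrices of \cite{nozaki16}.
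\end{remark}

\section{Parallel Encodable Regular Codes \label{sec:reg}}
This section attains $\gamma b/2$ asymptotically whenever $K$ and $b$ are large.
A square matrix is called $\gamma$-\emph{regular} if all its rows and columns have weight $\gamma$.

\subsection{Diagonal Blocks}
Ranks of random regular matrices over finite fields were studied by Huang \cite{huang} and M\'esz\'aros \cite{meszaros}.
We need non-singularity over $\F$ together with expansion and the absence of multiple edges, so we give a direct proof.

\begin{lemma} \label{lem:sq}
Let $\gamma\ge3$ be odd and $0<\eta\le1/16$.
There is a $c\in(0,1/2]$ such that, for all large $b$, some non-singular $\gamma$-regular $b\times b$ matrix $\mat{A}$ satisfies
\begin{equation}
 |\mat{A}{\bs x}|\ge\max\{2,c|{\bs x}|\}
 \quad\text{if } 0<|{\bs x}|\le(\tfrac12-\eta)b. \label{eq:exp}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mat{A}$ be uniform among the $\gamma$-regular matrices.
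A uniform matching of $\gamma b$ column sockets with $\gamma b$ row sockets has no multiple edge with probability bounded away from zero, and conditionally on this event it yields $\mat{A}$.
We may therefore prove $o(1)$ bounds on probabilities and $O(1)$ bounds on expectations in the socket model.

\emph{Small weights.}
Suppose that $w$ columns meet fewer than $(\gamma/2+1/4)w$ rows.
When their sockets are exposed in turn, at least $5w/4$ of them fall in a row met earlier.
For a small constant $\alpha>0$, the probability that this happens for some $w\le\alpha b$ is at most
\begin{equation*}
 \sum_{1\le w\le\alpha b}\binom bw2^{\gamma w}\Bigl(\frac{2\gamma w}{b}\Bigr)^{5w/4}=o(1).
\end{equation*}
Otherwise any $w\le\alpha b$ columns meet at least $w/2$ rows exactly once, so $|\mat{A}{\bs x}|\ge|{\bs x}|/2$ for $|{\bs x}|\le\alpha b$.
This also gives $|\mat{A}{\bs x}|\ge2$ for such ${\bs x}\ne{\bs 0}$, because $|\mat{A}{\bs x}|$ equals $\gamma$ when $|{\bs x}|=1$ and is even when $|{\bs x}|=2$.

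\emph{Linear weights.}
A vector ${\bs x}$ of weight $\omega b$ induces a word in $\F^\gamma$ on the sockets of each row.
The expected number of ${\bs x}$ for which these words have a given empirical law $\nu$ is at most
\begin{equation*}
 \exp\bigl\{b\,[H(\nu)-(\gamma-1)H_2(\omega)]+O(\ln b)\bigr\},
\end{equation*}
where $H$ and $H_2$ are the entropy and the binary entropy in nats.
Suppose that $\nu$ is supported on even words.
Symmetrizing $\nu$ does not decrease its entropy, and $\gamma-1$ coordinates determine the last one.
Hence $H(\nu)\le(\gamma-1)H_2(\omega)$.
Equality requires those $\gamma-1$ coordinates to be independent under the symmetrized law.
Then $(1-2\omega)^{\gamma-1}=1-2\omega$, so $\omega\in\{0,1/2\}$ because $\gamma$ is odd.

By compactness, there is a $c\in(0,1/2]$ such that the bracket is uniformly negative whenever $\omega\ge\alpha$, $|\omega-1/2|\ge\eta$ and $\nu$ gives mass at most $c$ to odd words.
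There are polynomially many empirical laws.
Thus, with probability $1-o(1)$, \eqref{eq:exp} holds and every non-zero kernel vector of $\mat{A}$ or $\mat{A}^T$ has weight within $\eta b$ of $b/2$.
Call such a matrix \emph{typical}.

\emph{Bounded nullity.}
Let $|{\bs x}|=(1-\tau)b/2$ with $|\tau|\le2\eta$.
The induced socket values are independent Bernoulli variables of mean $(1-\tau)/2$, conditioned on having sum $\gamma|{\bs x}|$.
This condition has probability $\Theta(b^{-1/2})$.
Without it, all rows are even with probability $2^{-b}(1+\tau^\gamma)^b$.
Given that all rows are even, the row sums are independent, and each takes the values $0$ and $2$ with probability bounded away from zero.
Their total then takes any given value with probability $O(b^{-1/2})$.
Hence
\begin{equation*}
 \Pr[\mat{A}{\bs x}={\bs 0}]=O\bigl(2^{-b}e^{b|\tau|^3}\bigr).
\end{equation*}
There are $O(b^{-1/2}2^be^{-b\tau^2/2})$ vectors of this weight.
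Since $|\tau|\le1/8$, the expected number of kernel vectors in this range of weights is $O(1)$.
So there is a constant $i_0$ such that the nullity is at most $i_0$ with probability at least $1/2$.

\emph{Non-singularity.}
Let $\mat{A}$ be typical and singular, and take non-zero vectors with ${\bs y}^T\mat{A}={\bs 0}$ and $\mat{A}{\bs x}={\bs 0}$.
Classify the ones $(i,j)$ of $\mat{A}$ by $(y_i,x_j)$, with frequencies $f_{00},f_{01},f_{10},f_{11}$.
Regularity and typicality give $|f_{00}-f_{11}|\le2\eta$ and $|f_{01}-f_{10}|\le2\eta$.
Hence two opposite classes both have frequency at least $1/4-\eta$.
A positive fraction of all pairs of ones $(i,j),(i',j')$ therefore have $y_i\ne y_{i'}$ and $x_j\ne x_{j'}$.
All but $O(b)$ of these pairs have zeros at $(i,j')$ and $(i',j)$.

For such a pair, add $({\bs e}_i+{\bs e}_{i'})({\bs e}_j+{\bs e}_{j'})^T$ to $\mat{A}$, where the ${\bs e}_i$ are unit vectors.
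The result is $\gamma$-regular.
Its rank is larger by one, since the two factors lie outside the column space and the row space of $\mat{A}$.
Each matrix results from at most $(\gamma b)^2$ such switchings.
If $q_i$ is the probability of nullity $i$, then $q_{i-1}\ge c'q_i-o(1)$ for a constant $c'>0$.
Applying this at most $i_0$ times gives $\liminf q_0>0$.
Hence some typical matrix is non-singular.
\end{IEEEproof}

\subsection{Information Part}
A uniformly random $\mat{H}_I$ is not sufficient.
For fixed $K$, it has many small sets of columns whose sum is confined to fewer than $\gamma$ blocks.
The local lemma excludes these sets without changing any degree.

\begin{theorem} \label{the:reg}
Let $\gamma_0$ be odd with $3\le\gamma_0\le\gamma$, and let $0<\eta\le1/16$ and $\lambda\ge1$.
There are constants $K_0,b_0$ such that the following holds for $K\ge K_0$, $b\ge b_0$ and $m/\lambda\le k\le\lambda m$.
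Some $K$ parallel encodable matrix has $\gamma_0$-regular diagonal blocks, information columns of weight $\gamma$, rows of $\mat{H}_I$ of weight $\lfloor\gamma k/m\rfloor$ or $\lceil\gamma k/m\rceil$, and
\begin{equation*}
 d\ge(\tfrac12-\eta)\gamma b .
\end{equation*}
In particular, if $\gamma=\gamma_0$ and $\gamma n=\delta m$ for an integer $\delta>\gamma$, the matrix is $(\gamma,\delta)$-regular.
\end{theorem}
\begin{IEEEproof}
Let every diagonal block be the matrix of Lemma \ref{lem:sq} for $\gamma_0$.
Give each information column $\gamma$ sockets, and distribute $\xi:=\gamma k$ sockets evenly among the rows.
A bijection between the two sets of sockets defines $\mat{H}_I$.
Below, $C$ denotes constants that depend only on $\gamma,\gamma_0,\eta,\lambda$.

Let $\Gamma$ be the graph in which two rows are adjacent if a column of $\mat{H}_P$ meets both.
A \emph{clump} is a set of $i\ge2$ row sockets whose rows lie in a connected subgraph of $\Gamma$ with at most $\gamma i/c$ vertices.
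The degrees of $\Gamma$ and the number of sockets per row are bounded.
Hence a given socket lies in at most $C^i$ clumps of size $i$.

An \emph{obstruction} of size $j$, where $1\le j\le\gamma b$, is a partial matching of all the sockets of $j$ information columns whose image can be divided into clumps and \emph{loose} sockets so that
\begin{itemize}
\item the loose sockets lie in at most $\gamma-1$ blocks, and
\item the $j$ columns are connected when columns matched into a common clump are joined.
\end{itemize}

\emph{It suffices to avoid obstructions.}
Suppose that the bijection contains none.
The case $j=1$ shows that each information column meets $\gamma$ distinct blocks, so the weights are as stated.
Assume that a non-zero codeword has weight less than $(1/2-\eta)\gamma b$, and let $S$ be its message support.
At most $\gamma-1$ blocks have parity weight above $(1/2-\eta)b$.
Declare loose the sockets in these blocks that are matched to $S$.

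In each other block, split the support of the parity part into components, joining columns that meet a common row.
Distinct components meet disjoint sets of rows.
By \eqref{eq:exp}, a component $X$ meets at least $\max\{2,c|X|\}$ rows an odd number of times, and each of those rows has a socket matched to $S$.
So the sockets matched to $S$ in the rows met by $X$ form a clump.
Each remaining row of the block has an even number of sockets matched to $S$, and they form a clump if there are any.
A connected component of $S$ now gives an obstruction, which is a contradiction.

\emph{Counting obstructions.}
Consider obstructions of size $j$ with $\rho$ clumps and $x$ loose sockets.
Put $t:=\gamma j-x-\rho$, which is the sum of $i-1$ over the clump sizes $i$.
Connectedness gives $h:=t-j+1\ge0$.
Since $\rho\le t$, we have $x\ge\gamma j-2t$, and hence
\begin{equation}
 x':=\max\{0,x-\gamma+1\}\ge j-2h. \label{eq:loose}
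\end{equation}
Choose the columns, the clumps, the loose sockets and the matching in turn.
A block has at most $C\xi/K$ sockets, so the number of these obstructions is at most
\begin{equation*}
 C^j\,\frac{k^j}{j!}\cdot\frac{\xi^\rho}{\rho!}\cdot\frac{\xi^xK^{-x'}}{x!}\cdot(\gamma j)!.
\end{equation*}
For large $K$, each has probability at most $(2/\xi)^{\gamma j}$ under a uniform bijection.
Since $(\gamma j)!/(\rho!\,x!)\le3^{\gamma j}t!\le C^jj^t$, their total probability is at most $C^j(j/\xi)^{h-1}K^{-x'}$.

Now require the obstruction to use a prescribed socket.
This fixes one column, one socket of a clump, or one loose socket.
In each case the same count gains a factor $O(j/\xi)$.
By $j/\xi\le C/K$ and \eqref{eq:loose}, the total probability becomes at most
\begin{equation*}
 C^jK^{-h-x'}\le C^jK^{-j/2}.
\end{equation*}

For an obstruction $F$ of size $j$, put $y_F:=2^{\gamma j}P(F)$.
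Summing over $\rho$, $x$ and $j$, we see that the sum of $y_F$ over the obstructions using a given socket is at most $\sum_{j\ge1}(C/\sqrt K)^j\le1/4$ for $K\ge K_0$.
The obstruction $F$ uses $2\gamma j$ sockets, and every $F'\sim F$ uses one of them.
Therefore
\begin{equation*}
 \prod_{F'\sim F}(1-y_{F'})\ge(3/4)^{2\gamma j}\ge2^{-\gamma j},
\end{equation*}
and Fact \ref{fact:lll} applies.
\end{IEEEproof}

\begin{remark}
Equal numbers of blocks can be merged.
Hence, for odd $\gamma\ge3$, every $\delta>\gamma$ and every fixed $K$, there are arbitrarily long $K$ parallel encodable $(\gamma,\delta)$-regular codes with distance linear in $n$.
For even $\gamma$, the rows of a regular matrix sum to zero, so no such matrix is parallel encodable.
\end{remark}

\section{Codes with Biased Blocks \label{sec:bias}}
This section exceeds $\gamma b/2$.
We assume \eqref{eq:seq} with $\theta>1/\gamma$, and write $a:=1/\theta\in(1,\gamma)$.
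For a bias $u\in(0,1)$, define
\begin{equation*}
 g(i):=\frac{1-(-u)^i}{1+u}.
\end{equation*}
Then $g(0)=0$, $g(1)=1$, $g(2)=1-u$, $g(3)=1-u+u^2$, and $g(i)\ge1-u$ for all $i\ge1$.

\subsection{Diagonal Blocks}
\begin{lemma} \label{lem:bias}
Let $u,\eta\in(0,1)$, and let $J$ be a positive integer.
There is a $\beta>0$ such that the following holds for all large $b$.
Some non-singular $b\times b$ matrix $\mat{A}$, with row and column weights at most three, has $N=\lfloor\beta b\rfloor$ \emph{input rows} such that every non-zero ${\bs z}$ supported on them satisfies
\begin{align}
 |\mat{A}^{-1}{\bs z}|&\ge d_0\eta b/8, \label{eq:b1}\\
 |\mat{A}^{-1}{\bs z}|&\ge(1-\eta)\frac{1+u}{2}\,g(|{\bs z}|)\,b\quad\text{if }|{\bs z}|\le J. \label{eq:b2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Consider an XOR circuit with $b$ nodes and with fan-in and fan-out at most two.
Assign a row and a column to each node.
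The row of a node has ones in its own column and in the columns of its predecessors.
This matrix $\mat{A}$ is triangular with unit diagonal, and its weights are at most three.
If ${\bs z}$ is supported on the rows of the input nodes, $\mat{A}^{-1}{\bs z}$ lists the values of all nodes on input ${\bs z}$.
Copy gates reduce a larger fan-out to two at the cost of a constant factor in size.

Take an $M\times N$ matrix $\mat{G}$ whose entries are independently one with probability $(1+u)/2$.
Each bit of $\mat{G}{\bs z}$ is one with probability $(1+u)g(|{\bs z}|)/2$.
By the Chernoff and union bounds, we can choose $M=O(\ln N)$ and $\mat{G}$ so that
\begin{equation*}
 |\mat{G}{\bs z}|\ge\Bigl(1-\frac\eta4\Bigr)\frac{1+u}{2}\,g(|{\bs z}|)M\quad\text{for all }|{\bs z}|\le J.
\end{equation*}

Lupanov's method \cite{lupanov} computes $\mat{G}{\bs z}$ with $O(N)$ gates.
Split the rows of $\mat{G}$ into $O(1)$ strips of at most $\frac12\log_2N$ rows.
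Within a strip, add up the inputs whose columns coincide.
This takes at most $N$ gates and leaves at most $\sqrt N$ sums.
Each output of the strip then needs at most $\sqrt N$ further gates.

Feed the $N$ inputs both to this circuit and to the encoder of Fact \ref{fact:sp}, arranging that no output feeds another gate.
Choose $\beta$ so small that at most $\eta b/4$ nodes have been used.
Append equally long chains of copy gates to the outputs of the encoder, using between $\eta b/8$ and $\eta b/4$ nodes in total.
These chains give \eqref{eq:b1}.
Append a chain of $\lfloor(1-\eta/2)b/M\rfloor$ copy gates to each bit of $\mat{G}{\bs z}$.
These chains give \eqref{eq:b2}.
Finally, fill up to $b$ nodes with constant zeros.
\end{IEEEproof}

\subsection{Information Part}
Let $S$ be a set of $j$ information columns of weight $\gamma$.
Suppose that they meet $v$ blocks and $\gamma j-t$ rows.
For a real number $y\ge1$, define the \emph{overlap}
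\begin{equation*}
 \Omega_y(S):=\gamma j-v+(y-1)t .
\end{equation*}
Fix $\gamma$ disjoint \emph{classes} of $K':=\lfloor K/\gamma\rfloor$ blocks each.

\begin{lemma} \label{lem:info}
For every positive integer $L$ there is a $J=J(\gamma,\theta,L)$ with the following property.
Fix $\beta\in(0,1)$, and mark $N=\lfloor\beta b\rfloor$ input rows in each block.
For all large $n$, there is an $\mat{H}_I$ with row weights bounded independently of $n$ such that
\begin{enumerate}
\item[(a)] every column has weight $\gamma$ and meets one input row in each class,
\item[(b)] $\Omega_a(S)\le a(|S|-1)$ whenever $1\le|S|\le J$,
\item[(c)] ${\bs z}_B(S)\ne{\bs 0}$ for more than $L$ blocks whenever $J<|S|\le\gamma b$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\kappa:=\frac12\min\{\gamma-a,\frac12\}$ and $J:=\lceil L/\kappa\rceil$.
Draw $2k$ columns, each of which independently picks a uniform input row in each class.
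Note that $k=K^{a+o(1)}$, $N=K^{a-1+o(1)}$ and $K'N=\Theta(k)$.

For $j\le J$, the expected number of $j$-sets with given $v$ and $t$ is
\begin{equation*}
 O\bigl(k^jK^{-(\gamma j-v)}N^{-t}\bigr)\le K^{aj-\Omega_a+o(1)} .
\end{equation*}
There are finitely many triples $(j,v,t)$.
Hence the expected number of sets violating (b) is $o(k)$.

For (c), fix a $j$-set $S$ and a set $T$ of $L$ blocks, and expose the $\gamma j$ ones of $S$ in turn.
Suppose that ${\bs z}_B(S)={\bs 0}$ for all $B\notin T$.
Then at least half of the ones outside $T$ fall in a row met earlier.
Each one falls in $T$ with probability at most $L/K'$, and in a row met earlier with probability at most $j/(K'N)$.
The event therefore has probability at most $(3q)^{\gamma j}$, where
\begin{equation*}
 q:=\max\bigl\{L/K',\sqrt{j/(K'N)}\bigr\}.
\end{equation*}
For $j\le\gamma b$ we have $j/k=O(1/K)$, so for large $n$
\begin{equation*}
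 \frac{2ek}{j}(3q)^\gamma=O\Bigl(\frac{k}{K^\gamma}+\Bigl(\frac jk\Bigr)^{\gamma/2-1}\Bigr)\le K^{-\kappa}.
\end{equation*}
Thus (c) fails with probability at most $K^L\sum_{j>J}K^{-\kappa j}=o(1)$.

The number of other columns that share a row with a given column has bounded mean.
By Markov's inequality, there is a constant $\delta_0$ such that, with probability at least $1/2$, at most $k/2$ columns meet a row of weight above $\delta_0$.
Delete these columns, and delete one column from each set violating (b).
With positive probability, (c) holds and at least $k$ columns remain.
Keep any $k$ of them.
\end{IEEEproof}

\subsection{Minimum Distance}
By \eqref{eq:wt} and \eqref{eq:b2}, the codeword weight for a small set $S$ is controlled by
\begin{equation*}
 W(S):=\sum_B g(|{\bs z}_B(S)|).
\end{equation*}

\begin{lemma} \label{lem:W}
If $y\ge1$ and $(1+u)y\ge2$, then
\begin{equation*}
 W(S)\ge\gamma|S|-(1+u)\Omega_y(S).
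\end{equation*}
\end{lemma}
\begin{IEEEproof}
Consider a block that contains $i\ge1$ ones of $S$, lying in $i-t_B$ rows.
Its contribution to the right hand side is
\begin{equation*}
 i-(1+u)\{i-1+(y-1)t_B\}.
\end{equation*}
If $i=1$, this equals $1=g(1)$.
If $i\ge2$, it is at most $1-u$, which suffices when ${\bs z}_B(S)\ne{\bs 0}$.
If ${\bs z}_B(S)={\bs 0}$, then $t_B\ge i/2$ and $i-1\ge i/2$, so the contribution is at most $i-(1+u)yi/2\le0$.
\end{IEEEproof}

For an integer $r$ with $\gamma/2<r<\gamma$, define
\begin{equation*}
 w_r:=\begin{cases}
  1&\text{if } 3r\ge2\gamma+2 \text{ or } (\gamma,r)=(4,3),\\
  \bigl\lceil\frac{\gamma}{2r-\gamma}\bigr\rceil^{-1}&\text{otherwise.}
 \end{cases}
\end{equation*}

\begin{theorem} \label{the:bias}
If $1/\gamma<\theta<1$, then $\cl\ge\min\{\gamma,\gamma^2\theta/2\}$.
If moreover $r<1/\theta<r+w_r$ for an integer $r$ with $\gamma/2<r<\gamma$, then $\cl\ge\gamma^2/(2r)$.
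\end{theorem}
\begin{IEEEproof}
Fix $u,\eta\in(0,1)$, and put $L:=\lceil8\gamma/(d_0\eta)\rceil$.
Take $J$ from Lemma \ref{lem:info}, then $\beta$ and the diagonal blocks from Lemma \ref{lem:bias}, and then $\mat{H}_I$ from Lemma \ref{lem:info}.
The resulting matrix has column weights at most $\gamma$ and bounded row weights.

If $|S|>\gamma b$, the weight \eqref{eq:wt} exceeds $\gamma b$.
The same holds for $J<|S|\le\gamma b$, by (c) and \eqref{eq:b1}.
Suppose that
\begin{equation}
 W(S)\ge\gamma\quad\text{whenever }1\le j:=|S|\le J. \label{eq:goal}
\end{equation}
Then \eqref{eq:b2} gives $d\ge(1-\eta)(1+u)\gamma b/2$.
Since $\eta$ is arbitrary, $\cl\ge(1+u)\gamma/2$.
It remains to choose $u$ and to deduce \eqref{eq:goal} from (a) and (b).

\emph{The first bound.}
If $2\le(1+u)a\le\gamma$, then Lemma \ref{lem:W} and (b) give
$W(S)\ge\gamma j-\gamma(j-1)=\gamma$.
For $\theta<2/\gamma$, take $u=\gamma\theta-1$.
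For $\theta\ge2/\gamma$, every $u$ close enough to one is admissible, since $1<a\le\gamma/2$.

\emph{The second bound.}
Put $s:=\gamma-r$, $u:=s/r$ and $\zeta:=a-r\in(0,w_r)$.
Then $(1+u)r=\gamma$ and $a>r\ge2$.
We use two sufficient conditions for $W(S)\ge\gamma$.

First, by Lemma \ref{lem:W} with $y=r$, it suffices that $\Omega_r(S)\le r(j-1)$.
The overlap $\Omega_r(S)$ is an integer, and (b) gives
\begin{equation}
 \Omega_r(S)\le r(j-1)+\zeta(j-1-t). \label{eq:int}
\end{equation}
So we are done whenever $\zeta(j-1-t)<1$.

Second, let $v'$ be the number of blocks with ${\bs z}_B(S)\ne{\bs 0}$.
Since $W(S)\ge(1-u)v'$, it suffices that
\begin{equation}
 v'\ge\frac{\gamma}{1-u}=\frac{\gamma(\gamma-s)}{\gamma-2s}=\gamma+\frac{\gamma s}{2r-\gamma}. \label{eq:many}
\end{equation}
A block that is met by $S$ and has ${\bs z}_B(S)={\bs 0}$ contributes at least one to $t$.
Hence $v'\ge v-t$, and (b) gives
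\begin{equation}
 v'\ge\gamma+(j-1)(s-\zeta)+(a-2)t. \label{eq:vp}
\end{equation}

Assume first that $w_r=1/l$ with $l=\lceil\gamma/(2r-\gamma)\rceil$.
If $j-1\le l$, then $\zeta(j-1)<1$.
If $j-1>l$, then \eqref{eq:vp} gives $v'>\gamma+ls-1$.
Thus $v'\ge\gamma+ls$, and \eqref{eq:many} holds.

Assume now that $w_r=1$.
Inequality \eqref{eq:int} settles $j\le2$.
It also settles $j=3$, unless $t=0$ and $\Omega_r(S)=2r+1$.
In that case, let $v_i$ be the number of blocks met by exactly $i$ columns of $S$.
Then $v_1+2v_2+3v_3=3\gamma$ and $v_2+2v_3=2r+1$.
By (a), each class has at most one block met more than once, so $v_2+v_3\le\gamma$.
Hence $v_3\ge r-s+1$.
Since $s(r-s+1)-r=(s-1)(r-s)\ge0$, we get $uv_3\ge1$.
Therefore
\begin{align*}
 W(S)&=v_1+(1-u)v_2+(1-u+u^2)v_3\\
 &=3\gamma-(1+u)(v_2+2v_3-uv_3)\ge\gamma .
\end{align*}

Finally, let $j\ge4$.
If $s\ge2$, then $\gamma\ge3s+2$, and \eqref{eq:vp} gives $v'\ge\gamma+3s-2$.
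This implies \eqref{eq:many}, because
\begin{align*}
 &(\gamma+3s-2)(\gamma-2s)-\gamma(\gamma-s)\\
 &\qquad=2\{\gamma(s-1)-s(3s-2)\}\ge2(s-2)\ge0.
\end{align*}
If $s=1$, then $\gamma\ge4$ and $a>3$, and \eqref{eq:many} follows from $v'\ge\gamma+2$.
For $t\ge1$, this inequality is given by \eqref{eq:vp}.
For $t=0$, we have $v'=v$.
By (b), no two columns of $S$ meet the same $\gamma$ blocks.
Among $\gamma+1$ blocks there are at most two ways to pick one block from each class.
Hence $v\ge\gamma+2$.
\end{IEEEproof}

\section{Trade-off between Parallel Degree and Minimum Distance \label{sec:trade}}
This section combines the upper and lower bounds.

\begin{theorem} \label{the:main}
Let $\gamma\ge3$, and assume \eqref{eq:seq}.
\begin{enumerate}
\item[(i)] If $\theta<1/\gamma$, then $\cl=\cu=\gamma/2$.
\item[(ii)] If $1/\gamma\le\theta<2/\gamma$ and $r:=\lceil1/\theta\rceil-1$, then
\begin{equation*}
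 \frac{\gamma^2\theta}{2}\le\cl\le\cu\le\frac{\gamma^2}{2r}
 \qquad\text{and}\qquad\cu<\gamma .
\end{equation*}
\item[(iii)] If $r$ is an integer with $\gamma/2<r<\gamma$ and $r<1/\theta<r+w_r$, then $\cl=\cu=\gamma^2/(2r)$.
\item[(iv)] If $2/\gamma\le\theta<1$, then $\cl=\cu=\gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{the:reg} with $\gamma_0=3$ gives $\cl\ge\gamma/2$ for every $\theta$.
This is the required lower bound for $\theta\le1/\gamma$, and Theorem \ref{the:bias} gives the others.
If $1\le r\le\gamma$ and $r\theta<1$, then $K^r/k\to0$, so Proposition \ref{prop:plot} gives $\cu\le\gamma^2/(2r)$.
For (i), take $r=\gamma$.
The remaining upper bounds are Proposition \ref{prop:even} and \eqref{eq:triv}.
\end{IEEEproof}

By (ii), we have $\gamma/2<\cl\le\cu<\gamma$ for $1/\gamma<\theta<2/\gamma$.
Hence the exponents in (i) and (iv) cannot be improved.
In (ii), $r\ge(\gamma-1)/2$ and $1/\theta\le r+1$, so the two bounds differ by a factor of at most $1+2/(\gamma-1)$.

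\begin{table}[t]
\centering
\caption{Ranges of $\theta$ on which Theorem \ref{the:main} gives the exact value \label{tab:val}}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c||c|c|c|c|}\hline
$\gamma=3$ & $\theta$ & $[0,\frac13)$ & $(\frac37,\frac12)$ & & $[\frac23,1)$\\ \cline{2-6}
 & $\cl=\cu$ & $3/2$ & $9/4$ & & $3$\\ \hline\hline
$\gamma=4$ & $\theta$ & $[0,\frac14)$ & $(\frac14,\frac13)$ & & $[\frac12,1)$\\ \cline{2-6}
 & $\cl=\cu$ & $2$ & $8/3$ & & $4$\\ \hline\hline
$\gamma=5$ & $\theta$ & $[0,\frac15)$ & $(\frac15,\frac14)$ & $(\frac5{16},\frac13)$ & $[\frac25,1)$\\ \cline{2-6}
 & $\cl=\cu$ & $5/2$ & $25/8$ & $25/6$ & $5$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab:val} lists the exact values for $\gamma=3,4,5$.
For every $\gamma\ge4$, the value jumps at $\theta=1/\gamma$ from $\gamma/2$ to $\gamma^2/(2\gamma-2)$.
For large $\gamma$, the intervals with $w_r=1$ form a staircase that covers about the first half of the middle range.

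\section{Conclusion \label{sec:conc}}
For binary LDPC codes of fixed rate and column weight at most $\gamma$, where $\gamma\ge3$, we have found the best asymptotic minimum distance compatible with $K=n^{\theta+o(1)}\to\infty$ equal diagonal blocks when $\theta<1/\gamma$, when $2/\gamma\le\theta<1$, and on the intervals of Theorem \ref{the:main}(iii).
The exact value on the rest of the middle range is open.
The codes that exceed $\gamma b/2$ are irregular, and the bound on their row weight grows as the limiting constant is approached.
We have not determined the best constant for a prescribed row weight when $\theta>1/\gamma$.

\end{document}
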